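\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\d{{\mathrm d}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\cE{{\mathcal E}}
\def\A{{\mathcal A}}
\def\one{{\mathbf 1}}

\title[Incentive compatibility without moment conditions]{Mean field agency with accidents: incentive compatibility without moment conditions and a sharp one-shot deviation principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
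We study the contracting problem of Mastrolia and Zhang, in which a mean field of agents with exponential utility controls the drift and the accident rate of a project. For Borel coefficients, and with no moment condition on contracts, efforts or costs, we characterize all equilibria of finite utility. They are the solutions of a controlled McKean--Vlasov system that satisfy a transversality condition. We then give a pointwise criterion on the coefficients under which transversality is automatic, and prove that it is also necessary for separable models. For an effort cost $ka^2/2$, risk aversion $\gamma$ and volatility $\sigma$, the criterion reads $\gamma k\sigma^2>1$. It holds for bounded controls of the drift alone, but can fail with two actions once accidents are controlled. An example shows that omitting transversality can overestimate the value of the Principal.
\end{abstract}

\maketitle

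\section{Introduction}

In an agency problem, a Principal pays an agent to manage a risky project. She observes the output $X$ but not the effort $\alpha$, so the payment $\xi$ can depend only on $X$. In the continuous-time model of Holmstr\"om and Milgrom \cite{HM}, the effort selects the law of $X$ and the agent has an exponential utility. Elie, Mastrolia and Possama\"i \cite{EMP} replaced the agent by a mean field of agents, using the weak formulation of Carmona and Lacker \cite{CL}. Mastrolia and Zhang \cite{MZ} added accidents. In their model
\[
\d X_t=b(t,X_t,\mu_t,\alpha_t)\d t+\sigma(t,X_t)\d W^{\alpha}_t+\int_{\zeta\ne0}\zeta N(\d t,\d\zeta),
\]
where $\mu_t$ is the law of $X_t$, and the intensity of $N$ also depends on $(X_t,\mu_t,\alpha_t)$.

Following Sannikov \cite{San} and Cvitani\'c, Possama\"i and Touzi \cite{CPT}, one solves such a bilevel problem by writing the contract as the terminal value of
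\begin{equation}\label{eq:intro}
Y_t=Y_0+\int_0^tZ_s\d X^c_s+\sum_{s\le t,\ \Delta X_s\neq0}U_s(\Delta X_s)-\int_0^tH(s,X_s,Z_s,U_s,\mu_s)\d s,
\end{equation}
where $H$ is the Hamiltonian of the agent. The method rests on two statements.

\begin{itemize}
\item \textbf{Representation.} A contract that has a best response is of the form \eqref{eq:intro}, and the best response maximizes the Hamiltonian.
\item \textbf{Verification.} An effort that maximizes the Hamiltonian and yields the promised certainty equivalent $Y_0$ is a best response. This is the \emph{one-shot deviation principle}.
\end{itemize}

Both are usually proved under moment conditions. The main result of \cite{MZ} (Theorem 3.5 and Corollary 3.6), which extends \cite{EMRT}, assumes exponential moments of $\xi$ of order larger than the risk aversion, uniformly over all efforts. It also assumes two exponential moment bounds on the cost, and a finite nonempty set of maximizers of the Hamiltonian. Whether the moment conditions are necessary is left open in \cite[Remark 2.2]{MZ}. The weakest assumptions we know for controlled jumps are those of Hern\'andez-Santib\'a\~nez \cite[Definition 2.11]{HS}, who treats finitely many agents and general utilities. He requires $L^p$ bounds with $p>1$ on the continuation value and on the discount factor under every effort. Recent extensions in other directions \cite{EN,SZZ} keep assumptions of this kind. Our contributions, in the order of the paper, are the following.

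\medskip
\textbf{A necessary and sufficient condition for incentive compatibility.} In Section \ref{sec:model} we state the problem of \cite{MZ} with all its moment conditions deleted. The coefficients are Borel, the Hamiltonian need not have maximizers, and accidents may have infinite activity. Theorem \ref{thm:IC} shows that representation holds for \emph{every} contract with a best response of finite utility. It also identifies the exact condition for verification, a transversality condition (T). Corollary \ref{cor:MKV} reduces the problem of the Principal, over all contracts, to a McKean--Vlasov control problem.

\medskip
\textbf{The models in which the one-shot deviation principle holds.} Condition (T) involves all deviations of the agent, so one wants to know when it can be omitted. Theorem \ref{thm:main}, our main result, gives a pointwise condition (L) on the coefficients that makes (T) automatic in any model. It also proves that (L) is necessary in separable models, where the state and the mean field enter the drift and the cost additively. If (L) fails there, some solutions of the McKean--Vlasov system admit deviations with arbitrarily large gain. When actions change the jump coefficients by bounded factors, (L) is equivalent to
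\[
\gamma\times(\text{loss in the Hamiltonian})\ \ge\ (1+\varepsilon)\times(\text{relative entropy rate})-\text{constant}
\]
for all deviations and some $\varepsilon>0$; see Proposition \ref{prop:entropy}. We do not claim necessity outside the separable class, and we do not study the existence of an optimal contract.

\medskip
\textbf{Applications.} Section \ref{sec:examples} treats the effort cost $k|a|^p/p$. The principle holds exactly when $p>2$, or $p=2$ and $\gamma k\sigma^2>1$. To our knowledge this threshold is new even for the model of \cite{HM}. With controlled accidents, the principle can fail for an agent who only chooses between working and shirking. We also give a mean field model in which (T) changes the value of the Principal. Finally, we prove incentive compatibility for linear contracts in the energy model of \cite{MZ}. These contracts can violate the moment conditions of \cite{MZ}, which are therefore not necessary.

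\medskip
Theorem \ref{thm:IC} uses the martingale optimality principle \cite{DV} and the local deviation argument of \cite{San}. Class (D) conditions are familiar in exponential utility maximization \cite{HIM}. The closest precedent for our approach is the work of Nutz \cite{Nutz} on power utility. He derives the Bellman equation from the existence of an optimizer and, under convex constraints, verifies optimality through one martingale condition. That an unimprovable policy may be suboptimal is classical in negative dynamic programming \cite{Str}, and our counterexamples are built on doubling strategies \cite{Dud,HK}. The additional difficulty here is that the doubling must terminate under four different probability measures. We achieve this by inserting statistical tests between the bets.

\section{The mean field agency model and the Stackelberg game}\label{sec:model}

Fix $T>0$ and put $E=\R\setminus\{0\}$. Let $(\Omega,\F,\P)$ be the canonical space of a Brownian motion $W$ and an independent Poisson measure $N$ on $[0,T]\times E$, with augmented filtration $(\F_t)$. The compensator of $N$ is $\lambda_t(\d\zeta)\d t$ and integrates $1\wedge|\zeta|$. We write $\tilde N$ for the compensated measure. For a Borel function $\sigma>0$, the output $X$ is a strong solution, assumed to exist, of
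\[
\d X_t=\sigma(t,X_t)\d W_t+\int_E\zeta N(\d t,\d\zeta),\qquad X_0=x_0 .
\]
It generates $(\F_t)$. Stopping times take values in $[0,T]$, and localizing sequences are almost surely equal to $T$ from some index on. Predictable processes that agree $\d t\otimes\d\P$-a.e.\ are identified.

Let $\vartheta_t$ and $q_t(\zeta)>0$ be predictable, with
\begin{equation}\label{eq:hell}
\int_0^T\mathfrak h_t\,\d t<\infty\ \text{ a.s.},\qquad \mathfrak h_t:=\frac18\vartheta_t^2+\frac12\int_E(\sqrt{q_t}-1)^2\d\lambda_t .
\end{equation}
We denote by $\cE[\vartheta,q]$ the Dol\'eans-Dade exponential of $\int\vartheta\,\d W+\iint(q-1)\,\d\tilde N$. We use the following standard facts; see \cite[II.1.33, III.3.24, III.4.34]{JS} and \cite[Section 33]{Sato}.

\begin{lemma}\label{lem:std}
\begin{itemize}
\item[(i)] $\cE[\vartheta,q]$ is a local martingale whose paths are bounded away from $0$. Every martingale with a strictly positive terminal value is a constant multiple of such a process.
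\item[(ii)] If $\E[\cE[\vartheta,q]_T]=1$, then under $\cE[\vartheta,q]_T\cdot\P$ the process $W-\int\vartheta\,\d t$ is a Brownian motion and $N$ has compensator $q_t(\zeta)\lambda_t(\d\zeta)\d t$.
\item[(iii)] If $\vartheta$ and $q$ are deterministic, then $\cE[\vartheta,q]$ is a martingale and $\E[\cE[\vartheta,q]_t^{1/2}]=\exp(-\int_0^t\mathfrak h_s\d s)$.
\end{itemize}
\end{lemma}

\subsection{Controls of the agents}
Let $A\subset\R^d$ be a Borel set of actions, and let $\mathcal M$ be a Borel set of probability measures on $\R$. We are given real Borel functions $b,c_0$ of $(t,x,\nu,a)\in[0,T]\times\R\times\mathcal M\times A$, and $K>0$, $c_1$ of $(t,x,\zeta,\nu,a)$. We put $\theta=b/\sigma$ and assume that
\[
\Lambda:=\theta^2+|c_0|+\int_E\big(|K-1|+1\wedge|c_1|\big)\d\lambda_t
\]
is finite at each point. A \emph{flow} is a Borel map $\mu:[0,T]\to\mathcal M$. Once a flow is fixed, we write $b_t(a)=b(t,X_{t-},\mu_t,a)$, and similarly for the other coefficients.

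A \emph{control} is a predictable $A$-valued process $\alpha$ with $\int_0^T\Lambda_t(\alpha_t)\d t<\infty$ a.s. This pathwise condition gives a meaning to the density $\cE^\alpha:=\cE[\theta(\alpha),K(\alpha)]$ and to the cost $C^\alpha$:
\begin{align*}
\ln\cE^\alpha_t&=\int_0^t\theta_s(\alpha_s)\d W_s+\int_0^t\!\!\int_E\ln K_s(\alpha_s)\,\d N-\int_0^t\Big(\frac{\theta_s(\alpha_s)^2}2+\int_E(K_s(\alpha_s)-1)\d\lambda_s\Big)\d s,\\
C^\alpha_t&:=\int_0^tc_{0,s}(\alpha_s)\d s-\int_0^t\!\!\int_Ec_{1,s}(\alpha_s)\,\d N .
\end{align*}
The control is \emph{admissible}, written $\alpha\in\A^\mu$, if $\E[\cE^\alpha_T]=1$. This is the class $\widetilde\A^\mu$ of \cite{MZ}. We then set $\P^\alpha=\cE^\alpha_T\cdot\P$ and $W^\alpha=W-\int\theta(\alpha)\d t$, leaving the dependence on $\mu$ implicit.

We write $\alpha\oplus_\tau\alpha'$ for the control equal to $\alpha$ up to the stopping time $\tau$ and to $\alpha'$ afterwards. By conditioning on $\F_\tau$, it is admissible whenever $\E[\cE^\alpha_\tau]=1$ and $\alpha'\in\A^\mu$.

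\subsection{The bilevel problem}
A \emph{contract} is any real $\F_T$-measurable random variable $\xi$. Fix $\gamma>0$ and put $D^\alpha=\cE^\alpha e^{\gamma C^\alpha}$. The utility and the value of the representative agent are
\[
v_0(\alpha;\mu,\xi)=\E^\alpha\big[-e^{-\gamma(\xi-C_T^\alpha)}\big]=-\E\big[D^\alpha_Te^{-\gamma\xi}\big],\qquad V_0(\mu,\xi)=\sup_{\alpha\in\A^\mu}v_0(\alpha;\mu,\xi).
\]
They are always defined in $[-\infty,0]$. We write $(\alpha,\mu)\in\mathrm{MFG}(\xi)$ if $\alpha\in\A^\mu$ and
\[
\text{(IC): }\ v_0(\alpha;\mu,\xi)=V_0(\mu,\xi),\qquad\quad\text{(MF): }\ \mu_t=\P^\alpha\circ X_t^{-1}\ \text{ for all }t.
\]
A control satisfying (IC) is a \emph{best response}. For $\eta>0$ and Borel functions $\pi,\ell,g$, the utility of the Principal is
\[
v^P(\xi,\alpha,\mu)=\E^\alpha\Big[-e^{-\eta\left(\pi(X_T)-\xi-\int_0^T\!\int_E\ell(t,X_{t-},\zeta,\mu_t)\d N-\int_0^Tg(t,X_t,\mu_t)\d t\right)}\Big],
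\]
with the value $-\infty$ if the integrals do not converge a.s. Given a reservation utility $R_0=-e^{-\gamma\hat R_0}$, she solves
\begin{equation}\label{eq:bilevel}
V_0^P=\sup\big\{v^P(\xi,\alpha,\mu):\ (\alpha,\mu)\in\mathrm{MFG}(\xi),\ V_0(\mu,\xi)\ge R_0\big\}.
\end{equation}
This is problem (2.4) of \cite{MZ} without the constraints $(\mathcal I_\xi)$ and $(\mathcal I_\alpha)$.

\section{Solving the bilevel problem without moment conditions}\label{sec:main}

\subsection{Equilibria and the McKean--Vlasov system}
Let $\chi(u)=u\one_{|u|\le1}$. For $z\in\R$ and a Borel function $u$ on $E$ with $\int_E(1\wedge u^2)\d\lambda_t<\infty$, define
\[
h(t,x,z,u,\nu,a)=bz-\frac\gamma2\sigma^2z^2-c_0+\int_E\Big(\frac{1-e^{-\gamma(u+c_1)}}\gamma K-\chi(u)\Big)\d\lambda_t,\qquad H=\sup_{a\in A}h .
\]
With $q=Ke^{-\gamma(u+c_1)}$, this reads
\begin{equation}\label{eq:h}
\gamma h=\gamma\theta\sigma z-\frac{\gamma^2\sigma^2z^2}2-\gamma c_0+\int_E(K-1)\d\lambda_t-\int_E\big(q-1+\gamma\chi(u)\big)\d\lambda_t .
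\end{equation}
There is a constant $C_\gamma$ such that
\begin{equation}\label{eq:taylor}
\big|q\one_{q\le2}-1+\gamma\chi(u)\big|\le C_\gamma\big(1\wedge u^2+1\wedge|c_1|+|K-1|\big).
\end{equation}
Indeed, the left side is at most $1+\gamma$, and Taylor's formula applies when the bracket on the right is small. Hence $h$ is well defined in $[-\infty,\infty)$, and it is finite if and only if $\int_Eq\one_{q>2}\d\lambda_t<\infty$.

Let $\mathcal Z$ be the set of predictable pairs $(Z,U)$ with $\int_0^T\big(\sigma_t^2Z_t^2+\int_E(1\wedge U_t^2)\d\lambda_t\big)\d t<\infty$ a.s. Given such a pair and a flow, we write $h_t(a)$ and $H_t$ for $h$ and $H$ evaluated at $(t,X_{t-},Z_t,U_t,\mu_t)$, and
\[
\Gamma_t=\int_0^t\sigma_sZ_s\d W_s+\int_0^t\!\!\int_E\chi(U)\,\d\tilde N+\int_0^t\!\!\int_E\big(U-\chi(U)\big)\d N .
\]
The truncation $\chi$ matters only for infinite activity. If $\lambda_t(\d\zeta)\d t$ is finite, it cancels in $\Gamma-\int H\d t$, and we recover \eqref{eq:intro} with the Hamiltonian of \cite{MZ}.

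\begin{lemma}[Multiplicative decomposition]\label{lem:mult}
Let $(Z,U)\in\mathcal Z$, let $\alpha$ be a control, and put $q^\alpha=K(\alpha)e^{-\gamma(U+c_1(\alpha))}$. Then $\int_0^T|h_t(\alpha_t)|\d t<\infty$ a.s.\ if and only if $\int_0^T\!\int_Eq^\alpha\one_{q^\alpha>2}\,\d\lambda_t\d t<\infty$ a.s. In that case $L^\alpha:=\cE[\theta(\alpha)-\gamma\sigma Z,q^\alpha]$ is well defined and
\begin{equation}\label{eq:mult}
D^\alpha_te^{-\gamma\Gamma_t}=L^\alpha_t\exp\Big(-\gamma\int_0^th_s(\alpha_s)\d s\Big).
\end{equation}
\end{lemma}

\begin{proof}
The equivalence follows from \eqref{eq:h} and \eqref{eq:taylor}. When it applies, write $q^\alpha-1=\psi+\psi'$ with $\psi=-\gamma\chi(U)$. Then $\psi$ is bounded, and $\psi^2+|\psi'|$ is a.s.\ integrable for $\lambda_t\d t$. Since
\[
(\sqrt{q^\alpha}-1)^2\le|q^\alpha-1|\wedge|q^\alpha-1|^2\le4\psi^2+2|\psi'|,
\]
condition \eqref{eq:hell} holds. With $\vartheta=\theta(\alpha)-\gamma\sigma Z$, the Dol\'eans-Dade formula gives
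\[
\ln L^\alpha=\int\vartheta\,\d W-\frac12\int\vartheta^2\d t+\iint\psi\,\d\tilde N+\iint(\ln q^\alpha-\psi)\,\d N-\iint\psi'\d\lambda_t\d t .
\]
The three stochastic integrals are those of $\ln D^\alpha-\gamma\Gamma$. By \eqref{eq:h}, the $\d t$ terms in the logarithms of the two sides of \eqref{eq:mult} also agree.
\end{proof}

\begin{definition}\label{def:cand}
A \emph{candidate} for the flow $\mu$ is a tuple $(Y_0,Z,U,\hat\alpha)\in\R\times\mathcal Z\times\A^\mu$ such that
\begin{itemize}
\item[(H)] $h_t(\hat\alpha_t)=H_t$ holds $\d t\otimes\d\P$-a.e., and $\int_0^T|H_t|\d t<\infty$ a.s.;
\item[(M)] $v_0(\hat\alpha;\mu,Y_T)=-e^{-\gamma Y_0}$, where $Y_t:=Y_0+\Gamma_t-\int_0^tH_s\d s$.
\end{itemize}
The candidate is \emph{transversal} if in addition
\begin{itemize}
\item[(T)] for each $\alpha\in\A^\mu$ with $v_0(\alpha;\mu,Y_T)>-\infty$, the process $e^{-\gamma(Y-C^\alpha)}$ is of class (D) under $\P^\alpha$.
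\end{itemize}
\end{definition}

Class (D) means that the values at stopping times are uniformly integrable. By \eqref{eq:mult}, condition (M) says that $\E[L^{\hat\alpha}_T]=1$. Conditions (H) and (M) require no expectation under any control other than $\hat\alpha$.

\begin{theorem}[Incentive compatibility]\label{thm:IC}
Let $\xi$ be a contract, $\mu$ a flow and $\hat\alpha\in\A^\mu$.
\begin{itemize}
\item[1)] The control $\hat\alpha$ is a best response with $V_0(\mu,\xi)>-\infty$ if and only if there is a transversal candidate $(Y_0,Z,U,\hat\alpha)$ with $Y_T=\xi$.
\item[2)] In that case $V_0(\mu,\xi)=-e^{-\gamma Y_0}$. The triple $(Y_0,Z,U)$ is unique up to null sets and is the same for all best responses. The best responses are exactly the controls $\alpha$ for which $(Y_0,Z,U,\alpha)$ is a candidate.
\end{itemize}
\end{theorem}

\begin{proof}
For $\alpha\in\A^\mu$ and a stopping time $\tau$, put $J_\tau(\alpha)=\E[D_T^\alpha e^{-\gamma\xi}\,|\,\F_\tau]/D^\alpha_\tau$. In Steps 1 to 3, $\hat\alpha$ is a best response of finite utility.

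\smallskip
\textit{Step 1. Representation.} By Lemma \ref{lem:std}(i), the martingale $D^{\hat\alpha}J(\hat\alpha)$ equals $e^{-\gamma Y_0}\cE[\vartheta,q]$ for some $Y_0,\vartheta,q$. Define $(Z,U)$ by
\[
\gamma\sigma Z=\theta(\hat\alpha)-\vartheta,\qquad\gamma U=\ln K(\hat\alpha)-\gamma c_1(\hat\alpha)-\ln q .
\]
Both $1\wedge(\ln q)^2$ and $q\one_{q>2}$ are bounded by a multiple of $(\sqrt q-1)^2$. Hence $(Z,U)\in\mathcal Z$, and Lemma \ref{lem:mult} applies to $\hat\alpha$ with $L^{\hat\alpha}=\cE[\vartheta,q]$. Set $Y=Y_0+\Gamma-\int h(\hat\alpha)\d t$. Then \eqref{eq:mult} gives $e^{-\gamma Y}=J(\hat\alpha)$. In particular $Y_T=\xi$ and $v_0(\hat\alpha;\mu,\xi)=-e^{-\gamma Y_0}$.

\smallskip
\textit{Step 2. Maximization of the Hamiltonian.} The map $(t,\omega,a)\mapsto h_t(a)$ is measurable for the product of the predictable and Borel $\sigma$-fields. Suppose that $\{H>h(\hat\alpha)\}$ is not $\d t\otimes\d\P$-null. Apply the measurable projection and selection theorems \cite[III.22, III.23]{CV} to the completed predictable $\sigma$-field, and modify the result on a null set. This gives a predictable $A$-valued process $a$ and a predictable set $B$ of positive measure on which $h(a)>h(\hat\alpha)$. After shrinking $B$, we may assume that $\Lambda(a)+|h(a)|$ is bounded on $B$.

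Let $\alpha$ be the control equal to $a$ on $B$ and to $\hat\alpha$ elsewhere. By localization, choose $\tau$ such that $\E[\cE^\alpha_\tau]=1$ and $B\cap[0,\tau]$ has positive measure. Then $\alpha'=\alpha\oplus_\tau\hat\alpha$ is admissible. By \eqref{eq:mult} and $\E[L_T^{\alpha'}]\le1$,
\[
-v_0(\alpha';\mu,\xi)=e^{-\gamma Y_0}\,\E\Big[L_T^{\alpha'}\exp\Big(-\gamma\int_0^\tau\one_B\big(h_t(a_t)-h_t(\hat\alpha_t)\big)\d t\Big)\Big]<e^{-\gamma Y_0}.
\]
This contradicts the optimality of $\hat\alpha$. So (H) and (M) hold.

\smallskip
\textit{Step 3. Transversality.} Let $\alpha\in\A^\mu$ and let $\tau$ be a stopping time. Put $\tau'=\tau$ on $\{J_\tau(\alpha)<J_\tau(\hat\alpha)\}$ and $\tau'=T$ elsewhere. Then
\[
\E\big[D_\tau^{\hat\alpha}J_\tau(\hat\alpha)\big]=-V_0(\mu,\xi)\le-v_0(\hat\alpha\oplus_{\tau'}\alpha;\mu,\xi)=\E\big[D^{\hat\alpha}_\tau\big(J_\tau(\alpha)\wedge J_\tau(\hat\alpha)\big)\big].
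\]
The left side is finite, so
\begin{equation}\label{eq:opt}
e^{-\gamma Y_\tau}=J_\tau(\hat\alpha)\le J_\tau(\alpha)\quad\text{a.s.}
\end{equation}
By Bayes' rule, this means $e^{-\gamma(Y_\tau-C^\alpha_\tau)}\le\E^\alpha[e^{-\gamma(\xi-C_T^\alpha)}\,|\,\F_\tau]$, which implies (T).

\smallskip
\textit{Step 4. Verification.} Take a transversal candidate with $Y_T=\xi$, and $\alpha\in\A^\mu$ with $v_0(\alpha;\mu,\xi)>-\infty$. Put $M=D^\alpha e^{-\gamma Y}$. By (T), $\E[M_\tau]=\E^\alpha[e^{-\gamma(Y_\tau-C^\alpha_\tau)}]$ is finite for every $\tau$.

We first check that Lemma \ref{lem:mult} applies to $\alpha$. The process $\ln M$ is c\`adl\`ag, and $M_t=M_{t-}q^\alpha_t(\zeta)$ at each atom $(t,\zeta)$ of $N$. So $P_t=\int_0^t\!\int_Eq^\alpha\one_{q^\alpha>2}\,\d N$ is a finite sum. For $\rho_n=\inf\{t:P_t\ge n\text{ or }M_t\le1/n\}\wedge T$ we have $P_{\rho_n}\le n+nM_{\rho_n}$. Thus $P$ is locally integrable and its compensator is a.s.\ finite, as required.

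Now \eqref{eq:mult} and $h(\alpha)\le H$ give $M\ge e^{-\gamma Y_0}L^\alpha$. If $(\tau_n)$ localizes $L^\alpha$, then (T) yields
\[
-v_0(\alpha;\mu,\xi)=\lim_n\E^\alpha\big[e^{-\gamma(Y_{\tau_n}-C^\alpha_{\tau_n})}\big]=\lim_n\E[M_{\tau_n}]\ge e^{-\gamma Y_0}.
\]
Together with (M), this shows that $\hat\alpha$ is a best response and that $V_0(\mu,\xi)=-e^{-\gamma Y_0}$.

\smallskip
\textit{Step 5. Uniqueness.} For any candidate with $Y_T=\xi$, the process $D^{\hat\alpha}e^{-\gamma Y}=e^{-\gamma Y_0}L^{\hat\alpha}$ is a martingale by (M). Hence $e^{-\gamma Y}=J(\hat\alpha)$. By \eqref{eq:opt}, this process is the same for all best responses. It determines $Z$ through $[Y,W]$, and $U$ through the jumps of $Y$. Finally, if $(Y_0,Z,U,\alpha)$ is a candidate, then (M) says that $\alpha$ attains $V_0(\mu,\xi)$.
\end{proof}

A \emph{solution of the McKean--Vlasov system} is a flow $\mu$ together with a candidate for $\mu$ that satisfies (MF). Thus (M) holds and
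\[
\text{(MKV)}\quad
\begin{cases}
\d X_t=b(t,X_t,\mu_t,\hat\alpha_t)\d t+\sigma(t,X_t)\d W^{\hat\alpha}_t+\int_E\zeta N(\d t,\d\zeta),\\
\d Y_t=\d\Gamma_t-H(t,X_t,Z_t,U_t,\mu_t)\d t,\\
\hat\alpha_t\in\arg\max_ah(t,X_{t-},Z_t,U_t,\mu_t,a),\qquad\mu_t=\P^{\hat\alpha}\circ X_t^{-1}.
\end{cases}
\]

\begin{corollary}[Reduction of the bilevel problem]\label{cor:MKV}
A triple $(\xi,\hat\alpha,\mu)$ is feasible in \eqref{eq:bilevel} if and only if it comes from a transversal solution of \textup{(MKV)} with $\xi=Y_T$ and $Y_0\ge\hat R_0$. Moreover, $V_0^P$ is the supremum of $v^P(Y_T,\hat\alpha,\mu)$ over the transversal solutions with $Y_0=\hat R_0$.
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thm:IC}. For the second, (H), (M), (T) and (MF) do not depend on $Y_0$, while $v^P$ is nonincreasing in $Y_0$.
\end{proof}

We denote by $\overline V{}_0^P\ge V_0^P$ the same supremum taken over all solutions of (MKV) with $Y_0=\hat R_0$, transversal or not.

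\subsection{Removing the transversality condition}
Fix a flow $\mu$. A \emph{mode} is a tuple $e=(t,x,z,u,\hat a,a)$ in which $\hat a$ maximizes $h(t,x,z,u,\mu_t,\cdot)$ with a finite value, and $a\in A$ is arbitrary. It describes an incentive $(z,u)$, a recommended action $\hat a$ and a deviation $a$. With all coefficients evaluated at $(t,x,\mu_t)$, put
\begin{gather*}
\delta=\theta(a)-\theta(\hat a),\qquad q=K(\hat a)e^{-\gamma(u+c_1(\hat a))},\qquad j=\ln\frac{K(a)}{K(\hat a)}-\gamma\big(c_1(a)-c_1(\hat a)\big),\\
\beta=\gamma\big(c_0(a)-c_0(\hat a)\big)-\gamma\sigma z\delta-\frac{\delta^2}2-\int_E\big(K(a)-K(\hat a)\big)\d\lambda_t .
\end{gather*}
Since $(1\wedge|j|)q\le2(1\wedge|j|)+q\one_{q>2}$ is integrable, we can define, for $F\in C_b^2(\R)$,
\[
\G^eF(y)=\beta F'(y)+\frac{\delta^2}2F''(y)+\int_E\big(F(y+j)-F(y)\big)q\,\d\lambda_t .
\]
Our criterion is the following Lyapunov condition.
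\begin{itemize}
\item[(L)] There are a nonconstant nondecreasing $F\in C^2_b(\R)$ and $\kappa>0$ such that $\G^eF\ge-\kappa$ on $\R$ for every mode $e$.
\end{itemize}

\begin{definition}\label{def:sep}
The model is \emph{separable} if the following conditions hold.
\begin{itemize}
\item[(i)] $\sigma$ and $\lambda$ are constant, $K$ and $c_1$ depend only on $(\zeta,a)$, and $\mathcal M$ contains all probability measures.
\item[(ii)] $b=b_0(t,x,\nu)+b_1(a)$ and $c_0=f(t,x,\nu)+c(a)$. The function $f$ is bounded when $x$ is bounded. The function $b_0$ is bounded and is Lipschitz in $(x,\nu)$, uniformly in $t$, for the (possibly infinite) $2$-Wasserstein distance.
\item[(iii)] There are modes with arbitrarily large $|z|$.
\end{itemize}
\end{definition}

Condition (iii) holds if the Hamiltonian always has a maximizer, as in \cite[Assumption 3.3]{MZ}: take $u=-c_1(a)$ for any fixed $a$. In a separable model, the maximizers and the operators $\G^e$ do not depend on $(t,x,\mu)$. In particular (L) does not depend on the flow.

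\begin{theorem}[One-shot deviation principle]\label{thm:main}\leavevmode
\begin{itemize}
\item[1)] In any model, if \textup{(L)} holds for $\mu$, then every candidate for $\mu$ is transversal. If \textup{(L)} holds for each flow, the equilibria of finite utility are exactly the solutions of \textup{(MKV)}, and $V_0^P=\overline V{}_0^P$.
\item[2)] If the model is separable and \textup{(L)} fails, then for every $m>0$ there are a solution of \textup{(MKV)} and a control $\alpha\in\A^\mu$ such that
\[
v_0(\hat\alpha;\mu,Y_T)=-e^{-\gamma Y_0},\qquad v_0(\alpha;\mu,Y_T)\ge-e^{-\gamma(Y_0+m)}.
\]
\end{itemize}
Thus, in a separable model, all solutions of \textup{(MKV)} are equilibria if and only if \textup{(L)} holds.
\end{theorem}

\begin{proof}
Given a candidate and $\alpha\in\A^\mu$, set
\[
\Q=L^{\hat\alpha}_T\cdot\P,\qquad S=\ln(D^\alpha/D^{\hat\alpha}).
\]
By (M), $\Q$ is a probability equivalent to $\P$. Since $D^\alpha e^{-\gamma Y}=e^{-\gamma Y_0}L^{\hat\alpha}e^S$, Bayes' rule gives
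\begin{equation}\label{eq:ratio}
\E^\alpha\big[e^{-\gamma(Y_T-C^\alpha_T)}\,\big|\,\F_\tau\big]=e^{-\gamma(Y_\tau-C_\tau^\alpha)}\,\E^\Q\big[e^{S_T-S_\tau}\,\big|\,\F_\tau\big].
\end{equation}
The tuple $e_t=(t,X_{t-},Z_t,U_t,\hat\alpha_t,\alpha_t)$ is a mode $\d t\otimes\d\P$-a.e. By Lemma \ref{lem:std}(ii),
\begin{equation}\label{eq:S}
\d S_t=\beta_t\d t+\delta_t\d W_t^\Q+\int_Ej_t(\zeta)N(\d t,\d\zeta),
\end{equation}
where $W^\Q$ is a $\Q$-Brownian motion and $N$ has $\Q$-compensator $q_t\lambda_t\d t$. Step 1 proves part 1), and Steps 2 to 6 prove part 2).

\smallskip
\textit{Step 1. Sufficiency of \textup{(L)}.} Normalize $F$ so that $F(-\infty)=0$ and $F(+\infty)=1$. Choose $y_1<y_2$ with $F(y_1)\le1/4$ and $F(y_2)\ge3/4$. Let $\rho\le\rho'\le\rho+1/(4\kappa)$ be stopping times. By It\^o's formula, \eqref{eq:S} and (L), the process $F(y_2+S_t-S_\rho)+\kappa(t-\rho)$, $t\ge\rho$, is a local $\Q$-submartingale. It is bounded, so
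\[
\E^\Q[F(y_2+S_{\rho'}-S_\rho)\,|\,\F_\rho]\ge\tfrac12 .
\]
As $F\le\frac14+\one_{(y_1,\infty)}$, the event $\{S_{\rho'}-S_\rho>y_1-y_2\}$ has conditional probability at least $1/4$. Hence
\[
\E^\Q[e^{S_{\rho'}-S_\rho}\,|\,\F_\rho]\ge c:=\tfrac14e^{y_1-y_2}.
\]
Apply this successively to the times $(\tau+i/(4\kappa))\wedge T$, for $0\le i\le n:=\lceil4\kappa T\rceil$. We obtain $\E^\Q[e^{S_T-S_\tau}|\F_\tau]\ge c^n$ for every $\tau$. By \eqref{eq:ratio},
\[
e^{-\gamma(Y_\tau-C^\alpha_\tau)}\le c^{-n}\,\E^\alpha\big[e^{-\gamma(Y_T-C_T^\alpha)}\,\big|\,\F_\tau\big],
\]
which gives (T). The rest of part 1) follows from Theorem \ref{thm:IC} and Corollary \ref{cor:MKV}.

\smallskip
\textit{Step 2. Plans.} From now on the model is separable and (L) fails. Until Step 6 we also assume $b_0=f=0$. Modes are then tuples $(z,u,\hat a,a)$, and the flow plays no role. A mode is \emph{silent} if $a=\hat a$. The process $S$ is constant while a silent mode is used.

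A \emph{plan} on $[0,t]$ is a predictable process $(Z,U,\hat\alpha,\alpha)$ with values in a countable set of modes, which takes finitely many values along almost every path, and for which $\cE^{\hat\alpha}_t$, $\cE^\alpha_t$ and $L^{\hat\alpha}_t$ have mean one. It defines probabilities $\P^{\hat\alpha},\P^\alpha,\Q$ on $\F_t$. By Lemma \ref{lem:std}(iii), a constant mode is a plan.

Plans can be concatenated as follows. Run a plan on $[0,s]$, choose one of countably many plans on $[0,t]$ in an $\F_s$-measurable way, and apply it to the increments of $(W,N)$ after $s$. The densities multiply and the increments of $S$ add. Since the increments of $(W,N)$ are independent and stationary under $\P$, the result is a plan on $[0,s+t]$. Under each of $\P,\P^{\hat\alpha},\P^\alpha,\Q$, the increments after $s$ have, given $\F_s$, the law prescribed by the chosen plan.

A plan on $[0,T]$ gives a candidate, for any $Y_0$, and an admissible $\alpha$. Put $\varepsilon=e^{-\gamma m}/2$. By \eqref{eq:ratio} at $\tau=0$, it is enough to construct a plan with
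\begin{equation}\label{eq:goal}
\E^\Q[e^{S_T}]\le2\varepsilon .
\end{equation}

\smallskip
\textit{Step 3. Bets.} We claim that, for all $t\in(0,T]$ and $k\in\R$, some plan on $[0,t]$ satisfies
\begin{equation}\label{eq:bet}
\Q(S_t\le-k)\ge\tfrac12 .
\end{equation}
Let $\phi(y)=(y\vee0)\wedge1$, and let $w(t,y)$ be the infimum of $\E^\Q[\phi(y+S_t)]$ over all plans on $[0,t]$. The function $w$ is nondecreasing and $1$-Lipschitz in $y$. Using silent modes, we see that $0\le w\le\phi$ and that $w$ is nonincreasing in $t$.

Use a constant mode $e$ on $[0,s]$, and fix $r>0$. On $\{(i-1)r<y+S_s\le ir\}$, $i\in\mathbb Z$, continue with an $r$-optimal plan for $w(t,ir)$. This shows that $w(t+s,y)\le\E^\Q[w(t,y+S_s)]+2r$, and therefore
\begin{equation}\label{eq:dpp}
w(t+s,y)\le\E^\Q[w(t,y+S_s)],\qquad t+s\le T .
\end{equation}
Let $\bar w$ be the convolution of $w$ in $y$ with a smooth, compactly supported probability density. Put $F(y)=\int_0^{T/2}\bar w(t,y)\d t$. This function is nondecreasing, belongs to $C_b^2(\R)$, and vanishes near $-\infty$. For $s\le T/2$, \eqref{eq:dpp} gives
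\[
\E^\Q[F(y+S_s)]\ge\int_s^{s+T/2}\bar w(t,y)\d t\ge F(y)-s .
\]
Under a constant mode, $S$ is a L\'evy process with generator $\G^e$, and $\G^eF$ is bounded and continuous. Letting $s\to0$ in Dynkin's formula yields $\G^eF\ge-1$ for every $e$.

Since (L) fails, $F$ must be constant, so $F=0$. Continuity in $y$ and monotonicity in $t$ then give $w=0$ on $(0,T]\times\R$. Finally $\Q(S_t>-k)\le\E^\Q[\phi(k+1+S_t)]$, and \eqref{eq:bet} follows.

\smallskip
\textit{Step 4. Tests.} Repeating the bets would bring $S$ below $\ln\varepsilon$ in finitely many rounds under $\Q$, but possibly not under $\P$, $\P^{\hat\alpha}$ or $\P^\alpha$. We detect these three measures with silent modes. Fix a duration $s>0$ and an error level $r>0$.

For the \emph{first test}, use a constant silent mode and the event $B=\{|W_s-\theta(\hat a)s|\le\sqrt s\}$. Then $\P^{\hat\alpha}(B)=\P^\alpha(B)\ge1/2$. Under $\Q$, the mean of $W_s$ is $\theta(\hat a)s-\gamma\sigma zs$. By Definition \ref{def:sep}(iii), we can choose the mode so that $\Q(B)\le r$.

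For the \emph{second test}, let $\mathfrak h(e)$ be the quantity in \eqref{eq:hell} for the pair $(\theta(\hat a)-\gamma\sigma z,q)$. It does not depend on $a$. Suppose that $\mathfrak h$ is unbounded on the set of modes. Use a constant silent mode and the event $B'=\{L_s^{\hat\alpha}\le1\}$. Both $\Q(B')$ and $1-\P(B')$ are at most $\E[(L^{\hat\alpha}_s)^{1/2}]=e^{-s\mathfrak h(e)}$. We can therefore arrange $\Q(B')\le r$ and $\P(B')\ge1/2$. If $\mathfrak h$ is bounded, use any silent mode and set $B'=\emptyset$.

\smallskip
\textit{Step 5. The doubling scheme.} Let $t_n=T(1-2^{-n})$ for $n\ge0$. Round $n$ occupies $(t_n,t_{n+1}]$, which we split into three equal parts. In the first part, use \eqref{eq:bet} with $k=\lceil S_{t_n}\rceil-\ln\varepsilon$, and let $S^n$ be the value of $S$ at the end of this part. In the other two parts, run the two tests with the error level
\[
r_n=2^{-n-2}\varepsilon\,e^{-\lceil S^n\rceil}.
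\]
Call their events $B_n$ and $B_n'$. Note that $S_{t_{n+1}}=S^n$. Stop at $t_{n+1}$ if $S^n\le\ln\varepsilon$ or if $B_n\cup B'_n$ occurs. After stopping, use a fixed silent mode until $T$.

By concatenation, this defines a plan on each $[0,t_n]$. Let $G_n\in\F_{t_n}$ be the event that round $n$ is played. Each round ends the scheme with conditional probability at least $1/2$. Under $\Q$ this is due to the bet, and under $\P^{\hat\alpha}$ and $\P^\alpha$ to the first test. Hence
\begin{equation}\label{eq:mass}
\E[\Theta_{t_n}\one_{G_n}]\le2^{-n},\qquad\Theta\in\{L^{\hat\alpha},\cE^{\hat\alpha},\cE^\alpha\}.
\end{equation}

We next show that $\P(\bigcap_nG_n)=0$. If $\mathfrak h$ is unbounded, the second test gives $\P(G_n)\le2^{-n}$. If $\mathfrak h$ is bounded, then \eqref{eq:hell} holds for $L^{\hat\alpha}$ on all of $[0,T]$, so $\inf_tL_t^{\hat\alpha}>0$ a.s. The claim then follows from \eqref{eq:mass} with $\Theta=L^{\hat\alpha}$.

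Thus finitely many modes are used along almost every path, and the three processes $\Theta$ are positive local martingales on $[0,T]$. Outside $G_n$ the mode is constant after $t_n$. So
\[
1\ge\E[\Theta_T]\ge\E[\Theta_T\one_{G_n^c}]=\E[\Theta_{t_n}\one_{G_n^c}]\ge1-2^{-n}
\]
for every $n$, and we have a plan on $[0,T]$. If the last round is round $n$, then $S_T=S^n$, and either $e^{S^n}\le\varepsilon$ or $B_n\cup B_n'$ occurs. Therefore
\[
\E^\Q[e^{S_T}]\le\varepsilon+\sum_{n\ge0}\E^\Q\big[\one_{G_n}e^{S^n}\,2r_n\big]\le\varepsilon+\varepsilon\sum_{n\ge0}2^{-n-1}=2\varepsilon,
\]
which is \eqref{eq:goal}.

\smallskip
\textit{Step 6. The mean field condition.} We now restore $b_0$ and $f$. Under the measure $\P^{\hat\alpha}$ of Step 5, solve
\begin{equation}\label{eq:fixed}
\bar X_t=x_0+\int_0^tb_0(s,\bar X_s,\mu_s)\d s+\sigma W_t+\int_0^t\!\!\int_E\zeta\,\d N,\qquad\mu_s=\mathrm{Law}(\bar X_s).
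\end{equation}
Picard iteration converges uniformly in $(t,\omega)$. Indeed, $b_0$ is bounded and Lipschitz, and the Wasserstein distance between the laws of two random variables is at most their $L^\infty$ distance. Fix the resulting flow $\mu$.

Let $\theta^0_t=b_0(t,X_{t-},\mu_t)/\sigma$ and $W^0=W-\int\theta^0\d t$. Under the equivalent probability $\cE[\theta^0,1]_T\cdot\P$, the pair $(W^0,N)$ has the law that $(W,N)$ has under $\P$. Apply the plan of Step 5 to $(W^0,N)$.

The Hamiltonian changes by $b_0z-f$, which is independent of the action and integrable along paths. So (H) holds. Each of the three densities in the full model is $\cE[\theta^0,1]$ times the corresponding density of Step 5 evaluated at $(W^0,N)$. Likewise, $S$ is the process of Step 5 evaluated at $(W^0,N)$. Hence both controls are admissible, and (M) and \eqref{eq:goal} hold.

Finally, $X$ solves the first equation in \eqref{eq:fixed} with $W^0$ in place of $W$. The law of $(W^0,N)$ under the new $\P^{\hat\alpha}$ is that of $(W,N)$ under the old one. Pathwise uniqueness for fixed $\mu$ gives (MF).
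\end{proof}

\subsection{An entropy form of the criterion}
For a mode $e$, let
\[
\Delta=h(\hat a)-h(a)\ge0,\qquad I=\frac{\delta^2}2+\int_E(e^j-1-j)\,q\,\d\lambda_t .
\]
The first quantity is the rate at which the deviation loses certainty equivalent. The second is the relative entropy rate of $L^{\hat\alpha}$ with respect to $L^\alpha$.

\begin{proposition}\label{prop:entropy}
Suppose that $|j|\le\bar\jmath$ for all modes, for some constant $\bar\jmath$. Then \textup{(L)} holds if and only if there are $\varepsilon,C>0$ such that
\begin{equation}\label{eq:entropy}
\gamma\Delta\ge(1+\varepsilon)I-C\qquad\text{for every mode.}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:h}, $\gamma\Delta=\beta+\delta^2/2+\int_E(e^j-1)q\,\d\lambda_t$. Thus $\gamma\Delta-I=\beta+\int_Ejq\,\d\lambda_t$, and Taylor's formula gives
\begin{equation}\label{eq:G2}
\G^eF(y)=(\gamma\Delta-I)F'(y)+\int F''(y+r)\rho^e(\d r).
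\end{equation}
Here $\rho^e$ is the positive measure on $[-\bar\jmath,\bar\jmath]$ defined by
\[
\int\varphi\,\d\rho^e=\frac{\delta^2}2\varphi(0)+\int_E\int_0^1(1-s)j^2\varphi(sj)\,\d s\;q\,\d\lambda_t .
\]
Its mass lies between $e^{-\bar\jmath}I$ and $e^{\bar\jmath}I$.

Assume \eqref{eq:entropy}. Take $F(y)=1/(1+e^{-py})$, with $p>0$ so small that $pe^{(1+p)\bar\jmath}\le\varepsilon$. Then $|F''|\le pF'$, and so $|F''(y+r)|\le pe^{p|r|}F'(y)$. By \eqref{eq:G2},
\[
\G^eF\ge\big(\gamma\Delta-(1+\varepsilon)I\big)F'\ge-Cp .
\]

Conversely, assume (L) and suppose that \eqref{eq:entropy} fails. There are modes $e_n$ with $0\le\gamma\Delta_n<(1+1/n)I_n-n$. In particular $I_n\to\infty$. Along a subsequence, $\rho^{e_n}/I_n$ converges weakly to a nonzero measure $\rho$. Dividing \eqref{eq:G2} by $I_n$ gives
\[
-\frac\kappa{I_n}\le\frac{F'(y)}n+\frac1{I_n}\int F''(y+r)\rho^{e_n}(\d r).
\]
In the limit, $y\mapsto\int F(y+r)\rho(\d r)$ is convex. It is bounded, hence constant. Letting $y\to\pm\infty$ gives $F(+\infty)=F(-\infty)$, a contradiction.
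\end{proof}

\section{Examples: effort costs, accidents and energy demand-response}\label{sec:examples}

In this section $\lambda$ is finite, and we drop the term $\chi(u)$ from $h$ and $\Gamma$. This changes neither the maximizers nor $Y$.

\subsection{Explicit thresholds}

\begin{proposition}\label{prop:thresholds}\leavevmode
\begin{itemize}
\item[(i)] If $K$ and $c_1$ do not depend on the action and $|\theta(a)-\theta(a')|$ is uniformly bounded, then \textup{(L)} holds.
\item[(ii)] Let $\sigma$ be constant, $\lambda$ the unit mass at $-1$, and $A=\R\times[\underline K,\overline K]$ with $0<\underline K\le\overline K$. Let
\[
b=b_0(t,x,\nu)+a^0,\quad K=a^1,\quad c_0=f(t,x,\nu)+\frac kp|a^0|^p+c(a^1),\quad c_1=0,
\]
with $k>0$, $p>1$ and $c$ continuous. Then \textup{(L)} holds if and only if $p>2$, or $p=2$ and $\gamma k\sigma^2>1$.
\item[(iii)] Let $\sigma=1$, $\lambda$ the unit mass at $-1$, $A=\{0,1\}$, $b=c_0=a$, $K=2-a$ and $c_1=0$. Then \textup{(L)} fails for every $\gamma$.
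\end{itemize}
\end{proposition}

The model in (iii) is separable, and so is the model in (ii) when $b_0,f$ are as in Definition \ref{def:sep}. Both parts of Theorem \ref{thm:main} therefore apply to them.

\begin{proof}
We use Proposition \ref{prop:entropy}. In (i), $j=0$ and $I$ is bounded.

In (ii), the two components of the action are optimized separately. Accordingly $\Delta=\Delta^0+\Delta^1$ with $\Delta^0,\Delta^1\ge0$, and $I=\delta^2/2+I^1$. With $w=e^{-\gamma u(-1)}$, we have, uniformly over modes,
\[
\gamma\Delta^1=w(a^1-\hat a^1)+O(1),\qquad I^1=w\big(a^1-\hat a^1-\hat a^1\ln(a^1/\hat a^1)\big).
\]
If $a^1\ge\hat a^1$, then $I^1\le(1-\underline K/\overline K)\,w(a^1-\hat a^1)$. If $a^1<\hat a^1$, then $\Delta^1\ge0$ forces $w(\hat a^1-a^1)=O(1)$, so $I^1=O(1)$. Hence $(\Delta^1,I^1)$ satisfies \eqref{eq:entropy} for small $\varepsilon$.

Since $a^1=\hat a^1$ is allowed, (L) is equivalent to
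\[
\gamma\Delta^0\ge\frac{1+\varepsilon}{2\sigma^2}|a^0-\hat a^0|^2-C\quad\text{for some }\varepsilon,C>0 .
\]
Here $\Delta^0$ is the gap at $a^0$ between $k|\cdot|^p/p$ and its tangent at $\hat a^0$. For $p>2$ it is at least a positive multiple of $|a^0-\hat a^0|^p$. For $p=2$ it equals $k|a^0-\hat a^0|^2/2$. For $p<2$ and $z=\hat a^0=0$, it is $o(|a^0|^2)$ at infinity. This proves (ii).

In (iii), both actions are maximizers when $z=1+(1-w)/\gamma$. For $\hat a=1$ and $a=0$ we get $\Delta=0$ and $I=\frac12+(1-\ln2)w$, which is unbounded.
\end{proof}

\begin{remark}
Without accidents the terms $\Delta^1$ and $I^1$ are absent, and the threshold in (ii) is unchanged.
\end{remark}

\subsection{Transversality and the value of the Principal}
Theorem \ref{thm:main} concerns the feasible set. We now show that (T) can also change the optimal value, in a nonseparable model where the Principal has a target for the population.

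Take $T=2$, $\lambda=0$, $\sigma=\gamma=1$, $x_0=0$ and $A=\{0,1\}$. Put
\[
p(t,x)=(1-t)^{-1/2}e^{-x^2/(2(1-t))},\qquad r(t,x)=-\partial_xp(t,x)\qquad(t<1),
\]
and $r=0$ for $t\ge1$. Let $b=ar$ and $c_0=ar^2/2$. Since $W_1\ne0$ a.s., the integral $\int_0^1r(t,W_t)^2\d t$ is finite. By It\^o's formula, $\int_0^tr\,\d W=1-p(t,W_t)\le1$ for $t<1$, and this integral equals $1$ for $t\ge1$. So $\hat\alpha\equiv1$ has a bounded density and is admissible. Let $s_*=\E^{\hat\alpha}[X_1^2]$, $\pi=\ell=0$, and
\[
g(t,x,\nu)=\bar g\,\one\Big\{t>1,\ \int y^2\nu(\d y)<s_*+t-1\Big\},\qquad\bar g>1 .
\]

\begin{proposition}\label{prop:gap}
In this model, $V_0^P\le-e^{\eta(\hat R_0+\bar g)}<-e^{\eta(\hat R_0+1)}\le\overline V{}_0^P$.
\end{proposition}

\begin{proof}
For $Z_t=r(t,X_t)$ we have $h_t(1)=0\ge h_t(0)$. So $Y_T=Y_0+1$, while $D_T^{\hat\alpha}=\exp(\int_0^Tr\,\d W)=e$. Thus (H) and (M) hold. With the marginal laws of $X$ under $\P^{\hat\alpha}$, we obtain a solution of (MKV) along which $g=0$. This gives the last inequality.

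On the other hand, $v_0(\hat\alpha;\mu,\xi)=e\,v_0(0;\mu,\xi)$ for every contract $\xi$. Utilities are negative, so a feasible $\alpha$ in \eqref{eq:bilevel} is not a.e.\ equal to $1$ on $[0,1]$. We claim that then $\E^\alpha[X_1^2]<s_*$.

The function $r(t,\cdot)$ is odd, and positive on $(0,\infty)$ for $t<1$. By Tanaka's formula,
\[
\d|X_t|=\alpha_tr(t,|X_t|)\d t+\d B_t+\d l_t,
\]
where $B$ is a $\P^\alpha$-Brownian motion and $l$ is the local time at $0$. On $[0,1)$, let $\bar X\ge0$ solve the reflected equation $\d\bar X_t=r(t,\bar X_t)\d t+\d B_t+\d\bar l_t$, $\bar X_0=0$. It has the law of $|X|$ under $\P^{\hat\alpha}$. So it extends continuously to $t=1$, with $\E^\alpha[\bar X_1^2]=s_*$. Gronwall's lemma applied to $(|X|-\bar X)^+$ gives $\bar X\ge|X|$.

If the two processes were indistinguishable, comparing their drifts would give $\alpha=1$ a.e.\ on $[0,1]$. Hence, for some $t<1$, we have $\bar X_t>|X_t|>0$ with positive probability. Since $\P^\alpha\sim\P$, with positive probability $X$ also has no zero in $[t,1]$. Away from $x=0$, the function $r$ is Lipschitz in $x$ uniformly in time. So on this event $\d(\bar X-|X|)\ge-C(\bar X-|X|)\d s$ on $[t,1]$, for a finite random $C$. Thus $\bar X_1>|X_1|$ with positive probability, which proves the claim.

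As $\E^\alpha[X_t^2]=\E^\alpha[X_1^2]+t-1$ for $t>1$, every feasible triple has $\int_0^Tg\,\d t=\bar g$. Since $c_0\ge0$, it also has $\E^\alpha[e^{-\xi}]\le e^{-\hat R_0}$. Jensen's inequality gives $\E^\alpha[e^{\eta\xi}]\ge e^{\eta\hat R_0}$, and the first inequality follows.
\end{proof}

\subsection{Linear contracts in the energy model}
In \cite[Section 4]{MZ}, $\sigma$ is constant, $\lambda$ is the unit mass at $-1$, $A=\R^2$, and $\mathcal M$ consists of the laws with finite variance. The coefficients are
\[
b=a^0+k_1\int y\,\nu(\d y),\quad K=e^{-k_2a^1}\mathrm{Var}(\nu),\quad c_0=\frac{|a^0|^2}2-f(t,x),\quad c_1=a^1,
\]
with $k_2>0$ and $f$ continuous. To keep $K>0$, we replace $\mathrm{Var}(\nu)$ by $1$ when $\nu$ is a point mass; below this affects only $t=0$. We identify $u$ with $u(-1)$. The unique maximizer of $h$ is
\begin{equation}\label{eq:energy}
\hat a^0=z,\qquad\hat a^1=\frac1\gamma\ln\Big(1+\frac\gamma{k_2}\Big)-u,
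\end{equation}
and $K(\hat a)=\varkappa e^{k_2u}\mathrm{Var}(\nu)$, where $\varkappa=(1+\gamma/k_2)^{-k_2/\gamma}$.

Condition (L) fails for all values of the parameters. Indeed, for $a=(\hat a^0,\hat a^1-1)$,
\[
\G^eF(y)=K(\hat a)\Big[\frac{k_2}{k_2+\gamma}\big(F(y+k_2+\gamma)-F(y)\big)-(e^{k_2}-1)F'(y)\Big].
\]
The integral of the bracket over $\R$ is $(1+k_2-e^{k_2})(F(+\infty)-F(-\infty))<0$, and $K(\hat a)\to\infty$ as $u\to\infty$. We therefore check (T) directly. The next result covers contracts with bounded deterministic sensitivities, such as the one proposed in \cite{MZ}.

\begin{proposition}\label{prop:energy}
Let $Z,U$ be bounded Borel functions of time, let $Y_0\in\R$, and define $\hat\alpha$ by \eqref{eq:energy}. There is a flow $\mu$ such that $(\hat\alpha,\mu)\in\mathrm{MFG}(\xi)$ for $\xi=Y_T$, and $\hat\alpha$ is the unique best response. If $f$ is affine in $x$ and $\xi$ is not constant, then $\E^\alpha|\xi|=\infty$ for some $\alpha\in\A^\mu$. In particular, $\xi$ then violates condition $(\mathcal I_\xi)$ of \cite{MZ}.
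\end{proposition}

\begin{proof}
Solve the linear equations
\[
v'=\sigma^2+\varkappa e^{k_2U}v,\quad v(0)=0,\qquad\bar m'=Z+k_1\bar m-\varkappa e^{k_2U}v,\quad\bar m(0)=x_0 .
\]
Let $\mu_t$ be the law of $x_0+\int_0^t(Z+k_1\bar m)\d s+\sigma B_t-P_t$, where $B$ is a Brownian motion and $P$ is an independent Poisson process of intensity $\varkappa e^{k_2U}v$. This law has mean $\bar m(t)$ and variance $v(t)$. The coefficients of $\cE^{\hat\alpha}$ and $L^{\hat\alpha}$ are deterministic. By Lemma \ref{lem:std}, we have a solution of (MKV).

Let $\alpha\in\A^\mu$ and $\bar Y=Y-C^\alpha$. The jump term of $H$ is nonnegative, so
\[
\bar Y_T-\bar Y_\tau\le\int_\tau^T\sigma Z_t\,\d W_t^\alpha+\frac{\gamma\sigma^2}2\int_\tau^TZ_t^2\d t+\int_\tau^T\!\!\int_E(U_t+\alpha^1_t)^+\d N .
\]
The $\P^\alpha$-compensator of the last term has density $(U+\alpha^1)^+e^{-k_2\alpha^1}v\le e^{k_2U}v/k_2$. Hence the conditional mean of the right side given $\F_\tau$ is at most a constant $C$. Jensen's inequality gives $e^{-\gamma\bar Y_\tau}\le e^{\gamma C}\E^\alpha[e^{-\gamma\bar Y_T}|\F_\tau]$, so (T) holds. Theorem \ref{thm:IC} and the uniqueness of the maximizer prove the first claim.

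If $f$ is affine in $x$, then $\xi$ is a constant plus integrals of deterministic functions against $W$ and $N$. Its law is infinitely divisible, so $\xi$ is unbounded unless it is constant. In the unbounded case, $|\xi|$ has infinite mean under some probability equivalent to $\P$. By Lemma \ref{lem:std}(i), the density of this probability is some $\cE[\vartheta,q]_T$. The map $a\mapsto(\theta_t(a),K_t(a))$ is a bijection from $\R^2$ onto $\R\times(0,\infty)$. Inverting it defines a process $\alpha$, which is a control by \eqref{eq:hell}. It is admissible, and $\P^\alpha$ is the chosen probability.
\end{proof}

\end{document}
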